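# A convex estimator of $\mathcal W$-information beyond the Gaussian ansatz

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal W$-information of two random vectors is the least mutual information compatible with their pairwise source–target marginals. Liardi et al. compute it for Gaussian systems by convex optimisation, under the ansatz that the minimising distribution is itself Gaussian. Without that ansatz, their programme gives only an upper bound. Here we give a convex programme that determines the minimum over *all* distributions up to a constant factor. The factor depends only on a bound on the largest canonical correlation, and not on the size of the system or the rank of its cross-covariance. It follows that the Gaussian programme can overestimate $\mathcal W$ by a factor of order $d/\log d$, where $d$ is the smaller of the two dimensions, and that this order is the worst possible. Moreover, $\mathcal W$ is at most logarithmic in the total mutual information, and the ansatz already fails for two sources and two targets.

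## I. Introduction

How much of the information shared by two collections of variables is forced by their pairwise relationships alone? For a single target, the union information of Refs. [2, 3] provides an answer. Liardi et al. [1] extended it to several targets. They call the resulting quantity $\mathcal W$, and interpret the remainder $\mathcal M=I-\mathcal W$ as higher-order information.

Evaluating $\mathcal W$ means minimising mutual information over an infinite-dimensional set in which the law of neither vector is fixed. For Gaussian systems, one would like a method that:

1. reduces to a convex problem of polynomial size,
2. needs no rank assumption on the cross-covariance,
3. controls the minimum over all distributions, and
4. has an accuracy that does not deteriorate as the system grows.

The main theorem of Ref. [1] addresses (1) by searching among Gaussian distributions only. Numerical experiments there suggest that this restriction costs little. For the ordinary union information, it is now known to cost nothing [6, 7].

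Here we meet all four requirements, and find that the restriction can cost a great deal. The contributions are as follows:

1. We introduce a convex estimator $\widehat{\mathcal W}$ and prove that it is within a dimension-free factor of $\mathcal W$.
2. We determine the order of the worst-case error of the Gaussian ansatz.
3. We show that $\mathcal W$ grows at most logarithmically with the mutual information.
4. We give a short proof of convexity of the Gaussian programme for every cross-covariance, and correct the uniqueness statement of Ref. [1].

## II. A convex estimator of lower-order information

### A. Preliminaries: The Gaussian ansatz

Let $\boldsymbol X=(X_1,\dots,X_{d_X})$ and $\boldsymbol Y=(Y_1,\dots,Y_{d_Y})$ follow a non-singular Gaussian distribution $P$ with zero means and unit variances. Write $C=\Sigma_{XY}$ and $d=\min(d_X,d_Y)$. Information is measured in nats. Following Ref. [1], set
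$$
\mathcal W=\inf_{Q\in\Delta_P}I_Q(\boldsymbol X;\boldsymbol Y),\qquad 
\Delta_P=\{Q:\ Q(X_i,Y_j)=P(X_i,Y_j)\ \ \forall i,j\}.\tag{1}
$$
This depends only on $C$, so we also write $\mathcal W(C)$.

For positive definite correlation matrices $S,T$ of sizes $d_X,d_Y$, let $\sigma_1(S,T)\ge\dots\ge\sigma_d(S,T)$ be the singular values of $S^{-1/2}CT^{-1/2}$. When $\sigma_1<1$, these are the canonical correlations of the Gaussian member of $\Delta_P$ with marginal covariances $S,T$. The quantity computed in Ref. [1] is therefore
$$
\mathcal W_G=\inf_{S,T:\ \sigma_1<1}\ -\frac12\sum_k\log\big(1-\sigma_k(S,T)^2\big),\tag{2}
$$
and $\mathcal W\le\mathcal W_G\le I(\boldsymbol X;\boldsymbol Y)$.

### B. Defining the estimator

Eq. (2) charges each canonical correlation separately. A non-Gaussian distribution can produce many correlations from a single shared random choice, at a price logarithmic in their number. The following definition accounts for this trade-off.

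**Definition 1.** For $\lambda\ge1$, let
$$
\mathcal K_\lambda=\inf_{S,T,\ \theta\ge0}\Big\{\theta+\frac1\lambda\sum_k\big(\sigma_k(S,T)-\theta\big)_+^2\Big\},
\qquad 
\widehat{\mathcal W}=\sum_{t=0}^{\lceil\log_2d\rceil}\mathcal K_{2^t},\tag{3}
$$
where $S,T$ range over all positive definite correlation matrices.

**Proposition 1.** *For every $C$, the problems in Eqs. (2) and (3) are convex. If $C$ is square and invertible, Eq. (2) has a unique minimiser.*

The convexity argument of Ref. [1] treats positive definite directions, whereas feasible directions have zero diagonal. We therefore give an independent proof in Appendix A.

### C. Calculating $\mathcal W$-information in Gaussian systems

Our main result places no restriction on the distributions $Q$ in Eq. (1).

**Theorem 1.** *There is a universal constant $\kappa>0$, and for each $\gamma<1$ a constant $K_\gamma$, with the following property. For every Gaussian system whose canonical correlations are at most $\gamma$, in any dimensions $d_X,d_Y$,*
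$$
\kappa\,\widehat{\mathcal W}\ \le\ \mathcal W\ \le\ K_\gamma\,\widehat{\mathcal W}.
$$

Thus $1+\lceil\log_2d\rceil$ convex problems, each with one more variable than Eq. (2), determine $\mathcal W$ up to a dimension-free factor. Some dependence on $\gamma$ is necessary: a single pair with correlation $\gamma$ has $\widehat{\mathcal W}\le1$ and $\mathcal W=-\frac12\log(1-\gamma^2)$.

The lower bound is proved in Appendix B by truncating the likelihood ratio of an arbitrary $Q$ at each level $\lambda$. The upper bound is proved in Appendices C–E by constructing non-Gaussian distributions whose source–target marginals are exactly Gaussian.

## III. Results

### A. Behaviour on synthetic systems

**Example 1: Noisy copies.** Take $d$ independent pairs with correlation $0<\rho\le\gamma$, so that $C=\rho I_d$. Correlation matrices have determinant at most one, so $\prod_k\sigma_k\ge\rho^d$ and the mean of the $\sigma_k$ is at least $\rho$. By Jensen's inequality, $S=T=I_d$ is optimal in both Eqs. (2) and (3). Hence $\mathcal K_\lambda\asymp\min(\rho,d\rho^2/\lambda)$, and
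$$
\mathcal W_G=I(\boldsymbol X;\boldsymbol Y)=-\frac d2\log(1-\rho^2),
\qquad 
\mathcal W\asymp_\gamma\rho\log(1+\rho d).\tag{4}
$$
Here $\asymp$ denotes equality up to constant factors, which are universal unless a subscript says otherwise. The ansatz assigns this system no higher-order information, whereas Eq. (1) gives $\mathcal M/I\to1$ as $d\to\infty$ with $\rho$ fixed.

**Example 2: Two sources and two targets.** The ansatz is exact when $d=1$ [4, 7]. It fails in the next case, on which the integrated information decomposition of Ref. [1] is based. The proof is in Appendix F.

**Proposition 2.** *If $C=\frac{\rho}{\sqrt2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ and $\rho>0$ is small enough, then $\mathcal W<\mathcal W_G$.*

**Example 3: Non-uniqueness.** Let $d_X=3$, $d_Y=1$ and $C=(c_1,c_2,c_3)^\top$ with $|c_2|,|c_3|<|c_1|<1$. For $i=2,3$, put $X_i=(c_i/c_1)X_1+N_i$. Here $(N_2,N_3)$ is Gaussian, independent of $(X_1,Y)$, with variances $1-c_i^2/c_1^2$. Every choice of correlation between $N_2$ and $N_3$ gives mutual information $I(X_1;Y)$, which is a lower bound on all of $\Delta_P$. So full rank of $C$, the hypothesis used in Ref. [1], does not imply uniqueness.

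### B. Scaling with system size

**Corollary 1.** *Under the hypotheses of Theorem 1, and after enlarging $K_\gamma$,*
$$
\mathcal W\le K_\gamma\log(1+\mathcal W_G)\le K_\gamma\log\big(1+I(\boldsymbol X;\boldsymbol Y)\big),
\qquad 
\mathcal W_G\le K_\gamma\,\frac{d}{1+\log d}\,\mathcal W .
$$

By Eq. (4), both bounds have the best possible order. The first shows that $\mathcal M/I\to1$ along *every* sequence of Gaussian systems whose mutual information diverges while the canonical correlations stay bounded away from one.

## IV. Related work

Barrett [4] treated Gaussian information decomposition with a scalar target. For vector targets, Venkatesh et al. [5] introduced a Gaussian-restricted optimisation, and Zhao et al. [6] proved it exact for two sources. Kolchinsky [7] proved exactness for any number of sources, and Refs. [7, 8] give a closed form for two. These results fix the joint law of the whole target. Eq. (1) does not, and we know of no earlier guarantee for it comparable to Theorem 1.

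Convexity of Eq. (2) can also be deduced from a theorem of Hiai [9] by expanding the logarithm. That theorem gives joint convexity of $\operatorname{Tr}(T^{-1/2}C^\top S^{-1}CT^{-1/2})^s$ for every $s>0$.

The closest precedent for logarithmic growth is the work of Albanna et al. [10] on binary distributions of minimum entropy with given pairwise statistics. Their upper bound counts constraints, of which Eq. (1) has infinitely many. Exact simulation with limited shared randomness is also studied for local hidden variable models [11].

Several ingredients of the proofs are borrowed:

- The inversion of the arcsine is Krivine's [12].
- The truncation and iteration in Lemma 3 follow Blei [13] and Lyubarskii and Vershynin [14].
- Extracting a fixed fraction of a distribution and iterating on the remainder is an idea from Bernoulli factories [15].
- Hermite perturbations as a test of Gaussian optimality appear in Abbe and Zheng [16].
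- The functional $J_\lambda$ of Appendix A is modelled on the $K$-functional of real interpolation.

## V. Conclusion

The $\mathcal W$-information of a Gaussian system can be estimated by convex optimisation with no assumption on the minimising distribution. It can be exponentially smaller than its Gaussian-restricted version. Empirical findings obtained from Eq. (2) should therefore be read as findings about $\mathcal W_G$.

Theorem 1 gives the order of $\mathcal W$ and not its exact value, and the constants produced by the proof are large. Determining the best constants, their growth as $\gamma\to1$, and the exact value for two sources and two targets remains open.

## Appendix A: Properties of the convex programmes

Throughout the appendices, $K$ and $\kappa$ denote large and small positive constants. They may change from line to line, but never depend on dimensions or ranks. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $\circ$ for the entrywise product. The symbol $[a]_s$ means $a$ clipped to $[-s,s]$, coordinatewise for vectors.

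### 1. Convexity

*Proof of Proposition 1.* For $k\le\operatorname{rank}C$,
$$
\sum_{l\le k}\log\sigma_l=\max_{U,V}\Big\{\log|\det U^\top CV|-\tfrac12\log\det U^\top SU-\tfrac12\log\det V^\top TV\Big\},
$$
where $U,V$ have $k$ independent columns. This is convex in $(S,T)$. The case $k=1$ shows that $\{\sigma_1<1\}$ is convex.

Let $\sigma^0,\sigma^1,\sigma$ be the non-zero singular values at two points and at their midpoint. Put $x_k=\log\sigma_k$ and $y_k=\frac12\log(\sigma^0_k\sigma^1_k)$. All partial sums of $y_k-x_k$ are non-negative. If $g$ is differentiable, convex and non-decreasing, so is $G=g\circ\exp$, and summation by parts gives
$$
\sum_k\big(G(y_k)-G(x_k)\big)\ge\sum_kG'(x_k)(y_k-x_k)\ge0 .
$$
By the AM–GM inequality, $\sum_kg(\sigma_k)\le\sum_kg\big(\frac12(\sigma_k^0+\sigma_k^1)\big)$. Take $g(s)=-\frac12\log(1-s^2)$, or $g(s)=(s-\theta)_+^2$ with $\theta$ at its midpoint value. This gives midpoint convexity, and hence convexity, of both objectives.

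If $C$ is square and invertible, then $\prod_k\sigma_k=|\det C|/\sqrt{\det S\det T}$. Strict concavity of $\log\det$ makes the last partial sum positive, so the objective of Eq. (2) is strictly convex. The same formula bounds $\det S$ and $\det T$ below on the domain, so the sublevel sets are compact. ∎

### 2. Factorisations

A *factorisation* of a matrix $C$ is a representation $c_{ij}=\langle\mathbf a_i,R\mathbf b_j\rangle$, where $R$ is an operator between Hilbert spaces and $|\mathbf a_i|,|\mathbf b_j|\le1$. Taking infima over factorisations, define
$$
\gamma_2(C)=\inf\|R\|_{\rm op},\qquad \chi(C)=\inf\|R\|_{\rm HS}^2 .
$$
The first is the usual factorisation norm [17]. We use three elementary facts.

- A matrix of rank $r$ can be written as $\langle\mathbf a_i,\mathbf b_j\rangle$ in $\mathbb R^r$ with $|\mathbf a_i|^2,|\mathbf b_j|^2\le\gamma_2(C)$, by projecting each family of vectors onto the span of the other. Hence $\chi\le r\gamma_2^2$.
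- Both $\gamma_2$ and $\chi$ are submultiplicative under $\circ$, by taking tensor products.
- If $\sum|w_k|\le1$, then $\chi(\sum w_kC_k)\le\sum\chi(C_k)$, by taking direct sums with the vectors scaled by $\sqrt{|w_k|}$.

For $\lambda>0$, set
$$
J_\lambda(C)=\inf_{C=C'+C''}\Big\{\gamma_2(C')+\frac{\chi(C'')}\lambda\Big\},\qquad 
\mathcal J(C)=\int_1^\infty J_\lambda(C)\,\frac{d\lambda}\lambda .
$$
Then $J_\lambda$ is non-increasing and $\lambda J_\lambda$ is non-decreasing. Also $J_\lambda\le\min(\gamma_2,\chi/\lambda)$ and $J_\lambda\log\lambda\le\mathcal J$. For $\sum|w_k|\le1$ and $a>0$,
$$
J_\lambda\Big(\sum w_kC_k\Big)\le\sum J_\lambda(C_k),\qquad 
J_\lambda(aC)=aJ_{\lambda/a}(C)\le\max(a,a^2)J_\lambda(C).\tag{A1}
$$
In particular $J_\lambda(C\pm C')\le4J_\lambda(C)+4J_\lambda(C')$, and
$$
\mathcal J(aC)\le a\mathcal J(C)+a\gamma_2(C)\log a\qquad(a\ge1).\tag{A2}
$$

**Lemma 1.** *If $\gamma_2(C)\le1$ and $\lambda\ge1$, then*
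$$
J_\lambda\le\mathcal K_\lambda\le4J_\lambda,\qquad 
\frac{\chi}{2\max(\lambda,d)}\le\mathcal K_\lambda\le\frac\chi\lambda,\qquad 
\widehat{\mathcal W}\asymp\mathcal J .
$$

*Proof.* A pair $(S,T)$ gives a factorisation with $R=S^{-1/2}CT^{-1/2}$, whose vectors are the rows of $S^{1/2}$ and $T^{1/2}$. Splitting each singular value as $\min(\sigma_k,\theta)+(\sigma_k-\theta)_+$ gives $J_\lambda\le\mathcal K_\lambda$.

Conversely, take any factorisation. Multiply the two Gram matrices by $1-\eta$ and raise their diagonals to one. The resulting $\sigma_k(S,T)$ are at most $(1-\eta)^{-1}$ times the singular values of $R$. Thus $\chi=\inf_{S,T}\sum_k\sigma_k^2$, and $\mathcal K_\lambda\le\chi/\lambda$. A splitting $C'+C''$ has a factorisation with operator $2R'\oplus2R''$. Choosing $\theta=2\|R'\|_{\rm op}$ gives $\mathcal K_\lambda\le4J_\lambda$.

Since $\mathcal K_\lambda\le\gamma_2\le1$, we may restrict to $\theta\le1$ in Eq. (3) unless $\mathcal K_\lambda=1$. For such $\theta$ we have $\chi\le2d\theta+2\sum(\sigma_k-\theta)_+^2$, which gives the remaining bound on $\mathcal K_\lambda$. If $\mathcal K_\lambda=1$, that bound follows from $\chi\le d$.

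Finally, monotonicity gives $\mathcal J\asymp\sum_{t\ge0}\mathcal K_{2^t}$. The terms omitted from $\widehat{\mathcal W}$ sum to at most twice the last term retained. ∎

The first line of this proof also shows that $\gamma_2(C)\le\gamma$ under the hypotheses of Theorem 1.

**Lemma 2.** *If $J_\lambda(C)<\varepsilon$, there is a matrix $L$ of rank at most $\lambda/\varepsilon$ with $\gamma_2(C-L)\le2\varepsilon$.*

*Proof.* Split $C$ so that $\gamma_2(C')<\varepsilon$ and $C''$ has a factorisation with $\|R\|_{\rm HS}^2<\lambda\varepsilon$. Keep the $\lfloor\lambda/\varepsilon\rfloor$ largest singular values of $R$. The others are at most $\varepsilon$. ∎

## Appendix B: The lower bound

**Proposition 3.** *Every $Q\in\Delta_P$ satisfies $\mathcal J(C)\le K\,I_Q(\boldsymbol X;\boldsymbol Y)$, with $K$ universal.*

*Proof.* We may assume $I_Q<\infty$. Let $L$ be the density of $Q$ with respect to $Q_{\boldsymbol X}\otimes Q_{\boldsymbol Y}$, and let $\mathbb E_\otimes$ denote expectation under this product. Then $I_Q=\mathbb E_\otimes\varphi(L)$, where $\varphi(t)=t\log t-t+1$. Since the pairwise marginals are Gaussian,
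$$
B_{ij}:=\tfrac2\pi\arcsin c_{ij}=\mathbb E_\otimes\big[(L-1)\operatorname{sgn}X_i\operatorname{sgn}Y_j\big].
$$
Write $L-1=(L-\lambda)_++(\min(L,\lambda)-1)$. The first part of $B$ is a weighted average of rank-one sign matrices. The second factorises through the integral operator with kernel $\min(L,\lambda)-1$. Therefore
$$
J_\lambda(B)\le\mathbb E_\otimes\Big[(L-\lambda)_++\lambda^{-1}\big(\min(L,\lambda)-1\big)^2\Big].
$$
Integrate the bracket against $d\lambda/\lambda$ over $[1,\infty)$. The result is $(1-L)^2$ if $L\le1$, and $\varphi(L)+2(L-1-\log L)$ if $L>1$. Both are at most $3\varphi(L)$, so $\mathcal J(B)\le3I_Q$.

It remains to return from $B$ to $C$. As $\gamma_2(B)\le1$, it suffices to consider splittings with $\gamma_2(B')+\chi(B'')/\lambda\le1$. These have $\gamma_2(B'')\le2$, so
$$
\gamma_2\big(B^{\circ k}-B''^{\circ k}\big)\le2^k\gamma_2(B'),\qquad 
\chi(B''^{\circ k})/\lambda^k\le\chi(B'')/\lambda .
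$$
Thus $J_{\lambda^k}(B^{\circ k})\le2^kJ_\lambda(B)$, and $\mathcal J(B^{\circ k})\le k2^k\mathcal J(B)$. The sine series reads $C=\sum_{k\text{ odd}}\pm2^{-k}a_kB^{\circ k}$ with $a_k=\pi^k/k!$. By Eq. (A1),
$$
\mathcal J(C)\le\sum_k\max(a_k,a_k^2)\,k2^k\,\mathcal J(B)\le K\,I_Q .\qquad∎
$$

## Appendix C: Constructing distributions with exact marginals

### 1. Realisable families

Let $\pi_z$ be the standard bivariate normal density with correlation $z$. For any matrix $Z$ with $\gamma_2(Z)<1$, let $\mathcal W(Z)$ be the infimum in Eq. (1) for the marginals $\pi_{z_{ij}}$. A finite-dimensional factorisation with $\|R\|_{\rm op}<1$ gives
$$
\mathcal W(Z)\le-\tfrac12\log\det(I-R^\top R).\tag{C1}
$$
To see this, project two standard Gaussian vectors with cross-covariance $R$ onto the $\mathbf a_i$ and $\mathbf b_j$, and add independent noise. Adding two independent systems with weights $\sqrt w$ and $\sqrt{1-w}$ gives
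$$
\mathcal W\big(wZ+(1-w)Z'\big)\le\mathcal W(Z)+\mathcal W(Z').\tag{C2}
$$

Call a family of functions $F=(F_{ij}(x,y))$ *realisable with mass $w$* if $F_{ij}/w$ is the density of $(X_i,Y_j)$, for all $i,j$, under a single joint distribution. Its *cost* is $w$ times the infimum of $I(\boldsymbol X;\boldsymbol Y)$ over such distributions. The data-processing inequality gives two rules.

**(R1)** Let $f_i(\cdot|U)\ge0$ and $g_j(\cdot|V)\ge0$ have constant integrals $w$ and $w'$. Then $\mathbb E[f_i(x|U)g_j(y|V)]$ is realisable with mass $ww'$ and cost at most $ww'I(U;V)$.

**(R2)** If finitely many realisable families have masses summing to one, their sum is realisable. Its cost is at most the sum of the costs plus the entropy of the masses.

For kernels $f(x|a)$ and $g(y|b)$, write $[f,g]_Z$ for the family $\mathbb E[f(x|A_i)g(y|B_j)]$, where $(A_i,B_j)\sim\pi_{z_{ij}}$. This expression involves only the pairwise marginals of $(\boldsymbol A,\boldsymbol B)$, so we may take their joint law to be nearly optimal. For non-negative kernels with constant integrals, the cost is then at most the mass times $\mathcal W(Z)$. If $|k|\le f$ and both have constant integrals, this applies to each term on the right of
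$$
[f,f]_Z-[k,k]_Z=\tfrac12[f+k,f-k]_Z+\tfrac12[f-k,f+k]_Z.\tag{C3}
$$

### 2. Inner products on a small sample space

**Lemma 3.** *There are universal constants $K_0\ge1$ and $K$ with the following property. For each $r$ there are a discrete random variable $\omega$, with mass function $\mathsf p$, and measurable functions $|u|,|v|\le1$ such that*
$$
\langle\mathbf a,\mathbf b\rangle=K_0\,\mathbb E\big[u(\mathbf a,\omega)v(\mathbf b,\omega)\big],\qquad 
\mathbb E\log\Big(1+\frac\beta{\mathsf p(\omega)}\Big)\le K+\log(1+\beta r)
$$
*for all $\mathbf a,\mathbf b$ in the unit ball of $\mathbb R^r$ and all $\beta>0$.*

*Proof.* Let $G$ be an $N\times r$ standard Gaussian matrix with $N=Kr$. For large $K$, we have $\|G^\top G/N-I\|_{\rm op}\le\frac1{10}$ with probability at least $\frac34$. On this event $\|G\|_{\rm op}\le2\sqrt N$.

For fixed $|\mathbf a|\le1$, the distance $|G\mathbf a-[G\mathbf a]_s|$ is 1-Lipschitz in $G$. Its mean is at most $\sqrt N/40$ for a universal $s\ge1$. By Gaussian concentration, it exceeds $\sqrt N/20$ with probability at most $e^{-N/3200}$. Take a union bound over a $\frac1{40}$-net of the ball with at most $81^r$ points. This yields a $G$ as above for which the distance is at most $\sqrt N/10$ on the whole ball.

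Put $\mathbf u=[G\mathbf a]_s$ and $\mathbf v=[G\mathbf b]_s$. Then
$$
\langle\mathbf a,\mathbf b\rangle-\tfrac1N\langle\mathbf u,\mathbf v\rangle
=\langle\mathbf a,(I-\tfrac1NG^\top G)\mathbf b\rangle+\tfrac1N\langle G\mathbf a-\mathbf u,G\mathbf b\rangle+\tfrac1N\langle\mathbf u,G\mathbf b-\mathbf v\rangle .
$$
The products of norms in the three terms are at most $\frac1{10},\frac15,\frac15$. After rescaling and concatenating, the right side is $\frac12\langle\mathbf a',\mathbf b'\rangle$. Here $\mathbf a',\mathbf b'$ lie in the unit ball of $\mathbb R^{r+2N}$ and depend continuously on $\mathbf a,\mathbf b$, respectively.

Iterate this step, so that stage $n$ uses $N_n\le K^nr$ coordinates. Let $\omega=(n,l)$, with $l\le N_n$, have probability $2^{-n}/N_n$. The identity follows with $K_0=2s^2$. The inequality follows from $1+\beta/\mathsf p(\omega)\le(2K)^n(1+\beta r)$. ∎

### 3. Absorbing small errors

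Fix $\Lambda\ge1$. For a function $M(s,t)$ on a product of measurable spaces, define
$$
\|M\|=\inf\Big\{\alpha\Big(1+\frac{I(U;V)}\Lambda\Big):\ M(s,t)=\alpha\,\mathbb E[u(s,U)v(t,V)],\ \alpha\geq 0,\ |u|,|v|\le1\Big\}.
$$
This quantity is homogeneous, dominates $\sup|M|$, and obeys the following rules.

**(N1)** $\|MM'\|\le\|M\|\|M'\|$ and $\|u\otimes v\|\le\sup|u|\sup|v|$. For the first bound, use independent representations.

**(N2)** $\|\sum_{n\ge1}M_n\|\le K\sum_n\log(n+1)\|M_n\|$. Choose $n$ with probability proportional to $\alpha_n$ and include it in both $U$ and $V$. Its entropy is at most $\mathbb E\log(n(n+1))$.

**(N3)** For probability measures $\mu,\nu$ and functions $|h|,|u|,|v|\le1$,
$$\Big\|\iint h(s',t')u(s,s')v(t,t')\,d\mu(s')d\nu(t')\Big\|\le2.$$
Attach signs $\epsilon,\epsilon'$ to independent $s',t'$, with conditional probabilities $\frac14(1+\epsilon\epsilon'h)$. The pairs $(s',\epsilon)$ and $(t',\epsilon')$ have mutual information at most $\log2$.

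**(N4)** For maps into $\mathbb R^D$, $\|\langle\mathbf a(s),\mathbf b(t)\rangle\|\le K(1+\Lambda^{-1}\log D)\sup|\mathbf a|\sup|\mathbf b|$. This is Lemma 3 with $\beta=1$ and $U=V=\omega$.

Now fix $Z$ and a strictly positive probability kernel $f(x|a)$. For a family $E$, let $\mathcal N(E)$ be the infimum of $\|M\|$ over functions $M(i,a,x;\,j,b,y)$ such that
$$
E_{ij}(x,y)=\mathbb E\big[f(x|A_i)f(y|B_j)M(i,A_i,x;\,j,B_j,y)\big],
\qquad 
\int f(x|a)M\,dx=\int f(y|b)M\,dy=0 .
$$
Rule (N2) also holds for $\mathcal N$.

**Lemma 4.** *If $\mathcal N(E)<\delta/4$, then $\delta[f,f]_Z+E$ is realisable with mass $\delta$ and cost at most $\delta(\mathcal W(Z)+3\Lambda)$.*

*Proof.* By scaling, take $\delta=1$. Write $M=\alpha\mathbb E[uv]$ with $\alpha(1+I(U;V)/\Lambda)<\frac14$. Replace $u$ by $\tilde u=u-\int fu\,dx$, and likewise $v$ by $\tilde v$. This leaves $M$ unchanged, and $|\tilde u|,|\tilde v|\le2$.

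Let $\epsilon$ equal each of $\pm1$ with probability $2\alpha$, and zero otherwise. Generate $(U,V)$ only when $\epsilon\ne0$, and do all this independently of $(\boldsymbol A,\boldsymbol B)$. Draw $X_i$ from the density $f(x|A_i)(1+\epsilon\tilde u/2)$, and $Y_j$ from $f(y|B_j)(1+\epsilon\tilde v/2)$.

The terms linear in $\epsilon$ average to zero, so the pairwise densities are $[f,f]_Z+E$. The mutual information is at most $I(\boldsymbol A;\boldsymbol B)+\log3+4\alpha I(U;V)$, and the last two terms total at most $3\Lambda$. ∎

To estimate $\mathcal N$, we let the correlation be complex. Given $\gamma<1$, put $\bar\gamma=(1+\gamma)/2$. For $|z|\le\bar\gamma$ and $\zeta=(a,b)\in\mathbb R^2$,
$$
\pi_z(\zeta)=\frac{e^{-q_z(\zeta)}}{2\pi\sqrt{1-z^2}},\qquad 
q_z(a,b)=\frac{(a+b)^2}{4(1+z)}+\frac{(a-b)^2}{4(1-z)} .
$$
Since $\operatorname{Re}\frac1{1\pm z}\ge\frac12$, we have
$$
\operatorname{Re}q_z\ge\tfrac14|\zeta|^2,\qquad 
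\operatorname{Re}\partial_aq_z\ge\tfrac a2\ \ \text{for }a\ge|b|,\qquad 
|\nabla q_z|\le K_\gamma|\zeta| .\tag{C4}
$$
If $|q_z-q_z(\zeta)|\le\frac14$ on a square $\square$, then
$$
\Big|\int_\square\pi_z\Big|\ge\tfrac12\operatorname{area}(\square)\,|\pi_z(\zeta)| .\tag{C5}
$$

Say that $E$ has *zero marginals* if $\int E_{ij}\,dx=\int E_{ij}\,dy=0$. Let $\underline f(x)=\inf_{|a|\le1}f(x|a)$, which is positive for the Gaussian kernels used below.

**Lemma 5.** *Suppose $\|Z^{\circ n}\|\le K(n+1)\gamma^n$ for all $n$. If $E$ has zero marginals, then $\mathcal N(E)\le K_\gamma\|E/(\underline f\otimes\underline f)\|$, where $E$ is viewed as a function of $(i,x)$ and $(j,y)$.*

*Proof.* Choose a short interval $I_0\subset[-1,1]$ about zero, depending only on $\gamma$, and let $p(z)=\int_{I_0^2}\pi_z$. By Eqs. (C4) and (C5), $1/p$ is analytic and bounded on $|z|\le\bar\gamma$. Its Taylor coefficients are at most $K_\gamma\bar\gamma^{-n}$, so $\|1/p(z_{ij})\|\le K_\gamma$ by (N2). Now apply (N1) to
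$$
M=\frac1{p(z_{ij})}\cdot\frac{E_{ij}(x,y)}{\underline f(x)\underline f(y)}\cdot\frac{1_{I_0}(a)\underline f(x)}{f(x|a)}\cdot\frac{1_{I_0}(b)\underline f(y)}{f(y|b)} .\qquad∎
$$

## Appendix D: A bound logarithmic in the rank

In this appendix, constants may depend on $\gamma$. The key step shows that, after adding a little noise, a fixed fraction of the distribution can be generated from a small discrete seed.

**Lemma 6.** *There is a universal $w_0\in(0,1)$ such that, if $Z$ has rank $r\ge1$, $\gamma_2(Z)\le\gamma<1$ and $0<h\le1$, then*
$$
\mathcal W\big(Z/(1+h^2)\big)\le(1-w_0^2)\,\mathcal W(Z)+Kh^{-6}\log(3r).
$$

*Proof.* Take $\Lambda=\log(3r)$ and $f(x|a)=h^{-1}\phi((x-a)/h)$. The left side is then the cost of $[f,f]_Z$. Write $z_{ij}=\langle\mathbf a_i,\mathbf b_j\rangle$ in $\mathbb R^r$ with $|\mathbf a_i|^2,|\mathbf b_j|^2\le\gamma$. Applying (N4) to tensor powers gives $\|Z^{\circ n}\|\le K(n+1)\gamma^n$.

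Fix a smooth, even, unimodal function $0\le m_1\le\phi/4$, supported in $[-1,1]$, with integral $w_0>0$. Put $m(x)=h^{-1}m_1(x/h)$ and $s=K_1h^{-2}$, where $K_1$ will be large. Define
$$
\ell(a)=\operatorname{sgn}(a)\frac{\bar\Phi(|a|)}{\phi(a)}1_{|a|>s},\qquad 
k_1(x|a)=m(x-a)+\ell(a)m'(x-a),\qquad 
k_2(x|a)=m(x-[a]_s).
$$
Both kernels have integral $w_0$. Since $|\ell(a)|\le|a|^{-1}1_{|a|>s}$, we have $|k_1|\le f/2$ for large $K_1$.

**Step 1: The clipping error.** Write $m(x-a)-m(x-[a]_s)$ as an integral of $m'$. Fubini's theorem then gives $\mathbb Ek_1(x|A)=\mathbb Ek_2(x|A)$ for standard normal $A$.

Let $H_z(a,b)=\operatorname{Cov}(1_{A>a},1_{B>b})$ under $\pi_z$, and set
$$
\Gamma_z=(1+\ell(a)\partial_a)(1+\ell(b)\partial_b)H_z .
$$
We use Hoeffding's identity $\operatorname{Cov}(F(A),G(B))=\iint H_zF'G'$, and its versions with derivatives moved onto $H_z$. They give
$$\operatorname{Cov}\big(k_1(x|A),k_1(y|B)\big)=\iint\Gamma_z(a,b)\,m'(x-a)m'(y-b)\,da\,db.$$
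For $k_2$, the covariance is the same integral restricted to $[-s,s]^2$. Hence $E^{(1)}:=[k_1,k_1]_Z-[k_2,k_2]_Z$ satisfies
$$
E^{(1)}_{ij}(x,y)=\iint_O\Gamma_{z_{ij}}(a,b)\,m'(x-a)m'(y-b)\,da\,db,\qquad O=\mathbb R^2\setminus[-s,s]^2 .\tag{D1}
$$

We have $\partial_a\Pr(B>b\,|\,A=a)=z\pi_z(a,b)/\phi(a)$. For $a>s$, integration by parts therefore gives
$$
(1+\ell(a)\partial_a)H_z=\Pr(A>a,B>b)-\bar\Phi(a)\Pr(B>b\,|\,A=a)=z\int_a^\infty\ell(t)\pi_z(t,b)\,dt .
$$
Thus $\Gamma_z(a,b)=z\int_a^\infty\ell(t)(1+\ell(b)\partial_b)\pi_z(t,b)\,dt$, which extends analytically to $|z|<1$.

If also $a\ge|b|$, then Eq. (C4) bounds the integrand by $K|\pi_z(t,b)|\le K|\pi_z(a,b)|e^{-(t^2-a^2)/4}$. The symmetries $\Gamma_z(a,b)=\Gamma_z(b,a)=\Gamma_z(-a,-b)$ cover the rest of $O$, so
$$
|\Gamma_z|\le K|\pi_z|\quad\text{on }O,\text{ for }|z|\le\bar\gamma.\tag{D2}
$$

**Step 2: Bounding $\mathcal N(E^{(1)})$.** We represent each piece of the error using an event slightly closer to the origin, where the density is much larger.

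Tile the plane by squares of side $\kappa h$. Take a square $\square$ that meets $O$, with centre $\zeta$, and let $R=|\zeta|\ge s/2$. Let $\square'=I'\times J'$ be the square of side $\kappa h/R$ centred at $\zeta'=(1-h/R)\zeta$. Put $p(z)=\int_{\square'}\pi_z$.

By homogeneity and Eq. (C4), $\operatorname{Re}(q_z(\zeta)-q_z(\zeta'))\ge hR/4$. For small $\kappa$, the function $q_z$ differs from its central value by at most $hR/8$ on $\square$, and by at most $\frac14$ on $\square'$. Eqs. (C5) and (D2) now give
$$
|\Gamma_z/p(z)|\le KR^2h^{-2}e^{-hR/8}\quad\text{on }\square\cap O,\text{ for }|z|\le\bar\gamma .\tag{D3}
$$
The part of Eq. (D1) coming from $\square$ is represented, as in the definition of $\mathcal N$, by
$$
M_\square=\iint_{\square\cap O}\frac{\Gamma_{z_{ij}}(a',b')}{p(z_{ij})}\cdot\frac{1_{I'}(a)m'(x-a')}{f(x|a)}\cdot\frac{1_{J'}(b)m'(y-b')}{f(y|b)}\,da'\,db' .
$$
The two required integrals vanish because $\int m'=0$. The last two factors are at most $K/h$, since $|x-a|,|y-b|\le3h$ wherever they are non-zero.

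Expand the first factor in powers of $z_{ij}$. Bound its coefficients by Cauchy's estimate and Eq. (D3), and apply (N1)–(N3) with uniform measures on the sides of $\square$. This gives
$$
\|M_\square\|\le KR^2h^{-2}e^{-hR/8}.
$$
Put $t=hR\ge K_1/(2h)$, so that $h^{-1}\le t$ and $R\le t^2$. Then $\|M_\square\|\le Kt^6e^{-t/8}$, and at most $Kt^6$ squares have $hR\le t+1$. Order the squares by $R$ and apply (N2). Uniformly in $h$,
$$
\mathcal N(E^{(1)})\le K\sum_{n\ge K_1/2-1}n^{13}e^{-n/8}.
$$
We fix $K_1$ so that this is less than a small universal constant.

**Step 3: A discrete seed.** Let $\xi$ be standard Gaussian in $\mathbb R^r$, and let $N$ be standard normal. Set
$$
g_i(x|\xi)=\mathbb E_N\,k_2\big(x\,\big|\,\langle\mathbf a_i,\xi\rangle+\sqrt{1-|\mathbf a_i|^2}\,N\big),
$$
and define $g_j(y|\xi)$ likewise from $\mathbf b_j$. Here the letter $i$ or $j$ indicates the side. Then $[k_2,k_2]_Z=\mathbb E[g_i\otimes g_j]$.

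Tchakaloff's theorem [18] says that a probability measure on $\mathbb R^r$ with finite moments up to degree $n$ shares them with one supported on at most $\binom{r+n}{n}$ points. Let $\mu_l$ match the Gaussian moments up to degree $2l$, with at most $(r+1)^{2l}$ atoms. Put $\Pi^{(l)}=\int g_i\otimes g_j\,d\mu_l$.

We need the following approximation. Let $|F|\le1$, and let $\tilde F$ be its convolution with a centred Gaussian of variance in $[1-\gamma,1]$. Then there is a polynomial $F_l$ of degree less than $l$, linear in $F$, such that
$$
\|\tilde F-F_l\|_{L^2(\nu)}\le Ke^{-\kappa l}\quad\text{for every probability measure }\nu\text{ with }\int t^{2l}d\nu\le(2l-1)!!.\tag{D4}
$$
To prove this, multiply the Fourier transform of the Gaussian by a smooth cut-off supported in $[-\sqrt l/4,\sqrt l/4]$ and equal to one on the middle half. The discarded kernel $\psi$ satisfies $\|\psi\|_1\le K(\|\hat\psi\|_2+\|\hat\psi'\|_2)\le Ke^{-\kappa l}$. The retained part of $\tilde F$ is bounded and band-limited, so Bernstein's inequality bounds its $l$-th derivative by $K(\sqrt l/4)^l$. Let $F_l$ be its Taylor polynomial at zero. The remainder has norm at most $K(\sqrt l/4)^l\sqrt{(2l-1)!!}/l!\le K(e/8)^{l/2}$, which proves Eq. (D4).

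Let $g_{i,l}$ and $g_{j,l}$ be the resulting polynomial approximations in $\xi$. Their product has degree less than $2l$, so
$$
\Pi^{(l+1)}-\Pi^{(l)}=\int\big[(g_i-g_{i,l})\otimes g_j+g_{i,l}\otimes(g_j-g_{j,l})\big]\,d(\mu_{l+1}-\mu_l).
$$
This is a sum of four inner products in dimension at most $(r+1)^{2l+2}$. Since $k_2\le K/h$, rule (N4) gives
$$\|\Pi^{(l+1)}-\Pi^{(l)}\|\le Kh^{-2}le^{-\kappa l}.$$
The same identity, with the Gaussian measure in place of $\mu_{l+1}$, shows that $\Pi^{(l)}\to[k_2,k_2]_Z$.

Next we correct the one-dimensional marginals. Let $\bar g(x)=\mathbb Ek_2(x|A)$. If $|x|<s$, then $\bar g(x)\ge w_0\phi(s)/2$. If $|x|\ge s$, then $\bar g(x)\ge\bar\Phi(s)m(|x|-s)$. In both cases, $\bar g(x)\ge\kappa he^{-s^2}\sup_ak_2(x|a)$. By Eq. (D4), the function $\bar g_i=\int g_i\,d\mu_l$ satisfies
$$
|\bar g_i-\bar g|\le\eta\,\bar g,\qquad\eta=Kh^{-1}e^{s^2-\kappa l}.
$$
Take $l=\lceil K_2s^2/h^2\rceil$ with $K_2$ large, so that $\eta<1$. Then $\tilde g_i=(\bar g-(1-\eta)\bar g_i)/\eta$ lies between $0$ and $3\bar g$, and has integral $w_0$. Define $\tilde g_j$ likewise, and set
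$$
\Pi=(1-\eta)\Pi^{(l)}+\eta\,\tilde g_i\otimes\tilde g_j,\qquad E^{(2)}=[k_2,k_2]_Z-\Pi .
$$
By (R1), $\Pi$ is a sum of two realisable families, with total mass $w_0^2$ and total cost at most $2l\Lambda\le Kh^{-6}\Lambda$.

The error $E^{(2)}$ has zero marginals. It is supported in $[-s-1,s+1]^2$, where $\underline f\ge\kappa e^{-(s+2)^2/(2h^2)}$. Moreover,
$$
E^{(2)}=\sum_{n\ge l}\big(\Pi^{(n+1)}-\Pi^{(n)}\big)+\eta\big(\Pi^{(l)}-\tilde g_i\otimes\tilde g_j\big).
$$
Rules (N1), (N2) and (N4), together with Lemma 5, give
$$\mathcal N(E^{(2)})\le Kh^{-3}l\exp(Ks^2/h^2-\kappa l).$$
For large $K_2$ this is as small as we wish, uniformly in $h$.

**Step 4: Assembly.** We have arranged that $\mathcal N(E^{(1)}+E^{(2)})<\frac3{16}$. Decompose
$$
[f,f]_Z=\Big([\tfrac f2,\tfrac f2]_Z-[k_1,k_1]_Z\Big)+\Big(\tfrac34[f,f]_Z+E^{(1)}+E^{(2)}\Big)+\Pi .
$$
By Eq. (C3), the first bracket is a sum of two realisable families with total cost at most $(\frac14-w_0^2)\mathcal W(Z)$. By Lemma 4, the second costs at most $\frac34(\mathcal W(Z)+3\Lambda)$. Rule (R2) adds at most $\log5$, and the lemma follows. ∎

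**Proposition 4.** *If $\gamma_2(C)\le\gamma<1$, then $\mathcal W(C)\le K_\gamma\log(1+\operatorname{rank}C)$.*

*Proof.* Assume $r=\operatorname{rank}C\ge1$. Put $h_n=h_0/n$, with $h_0\le1$ so small that $\gamma\prod_n(1+h_n^2)\le\bar\gamma$. Let $Z_t=C\prod_{n\le t}(1+h_n^2)$. Applying Lemma 6 repeatedly, with $\bar\gamma$ in place of $\gamma$, gives
$$
\mathcal W(C)\le(1-w_0^2)^t\,\mathcal W(Z_t)+K\log(3r)\sum_{n\le t}(1-w_0^2)^{n-1}h_n^{-6}.
$$
The series converges, and $\mathcal W(Z_t)\le-\frac r2\log(1-\bar\gamma^2)$ by Eq. (C1). Let $t\to\infty$. ∎

## Appendix E: The upper bound

### 1. Weak correlations

In this subsection all constants are universal.

**Proposition 5.** *There is $\rho_0>0$ with the following property. Suppose $\gamma_2(C)\le\rho\le\rho_0$ and $\mathcal J(C)\le\rho\Lambda_0$, where $\rho>0$ and $\Lambda_0\ge1$. Then*
$$
\mathcal W(C)\le K\rho\Lambda_0+2\rho^{3/2}\,\mathcal W(Z)
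$$
*for a multiple $Z$ of $C$ with $\gamma_2(Z)\le\frac14$ and $\mathcal J(Z)\le\Lambda_0+\log(1/\rho)$.*

*Proof.* **Step 1: A representation of $C$.** For $k\ge1$, let $\lambda_k=2\inf\{\lambda\ge1:J_\lambda(C)<2^{-k}\rho\}$. Integrating the inequality $\sum_k2^{-k}\rho\,1\{J_\lambda\ge2^{-k}\rho\}\le2J_\lambda$ against $d\lambda/\lambda$ gives
$$\sum_k2^{-k}\log\lambda_k\le3\Lambda_0.$$
Lemma 2 provides $L_k$ of rank at most $2^k\lambda_k/\rho$ with $\gamma_2(C-L_k)\le2^{1-k}\rho$. With $L_0=0$, we have $C=\sum_k(L_k-L_{k-1})$. The $k$-th term has $\gamma_2$-norm at most $6\rho2^{-k}$ and rank at most $2^{k+1}\lambda_k/\rho$.

Choose $k$ with probability $2^{-k}$, and apply Lemma 3 to the normalised $k$-th term with $\beta=2^{k+1}\rho$. Multiply $u$ and $v$ by a common uniform sign. We obtain a discrete variable $\omega$ and mean-zero functions $|u_i|,|v_j|\le1$ such that
$$
c_{ij}=\alpha\,\mathbb E[u_i(\omega)v_j(\omega)],\qquad\alpha=6K_0\rho,\qquad 
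\mathbb E\log\big(1+\rho/\mathsf p(\omega)\big)\le K\Lambda_0 .\tag{E1}
$$
Let $Z=C/(4\alpha)$. The stated bounds on $Z$ follow from Eq. (A2), since $1\le1/(4\alpha)\le1/(4\rho)$. Take
$$\Lambda=1+H(\omega)\le K\Lambda_0+\log(1/\rho).$$
Then $\|C\|\le2\alpha$ and $\|Z\|\le\frac12$, so Lemma 5 applies with $\gamma=\frac12$.

**Step 2: Separating the linear term.** Let $f(\cdot|a)$ be the density of $2\sqrt\alpha\,a+N_1+N_2$. Here $N_1,N_2$ are independent centred Gaussians with variances $\frac12$ and $\frac12-4\alpha$. Then $[f,f]_Z=(\pi_{c_{ij}})$.

Let $k\le f$ be the part of this density arising from the event $|N_1|\le\tau$, where $\tau^2=2\log(1/\rho)$. Its integral is at least $1-\rho^2$. Put $\psi(x)=\pi^{-1/2}e^{-x^2}$ and $g=(\psi1_{[-\tau,\tau]})*\psi$. Mehler's expansion gives
$$
[k,k]_Z=\sum_{n\ge0}\frac{C^{\circ n}}{n!}\,g^{(n)}\otimes g^{(n)} .
$$
Let $g_*=g'1_{|x|\le\rho^{-1/4}}$, and set
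$$
\Pi=g\otimes g+C\,g_*\otimes g_*,\qquad E=[k,k]_Z-\Pi .
$$
Since $g_*$ is odd, $E$ has zero marginals.

For $n\ge1$, Cauchy's estimate on a circle of radius $\sqrt n$ gives $|\psi^{(n)}(x)|\le K^n\sqrt{n!}\,e^{-0.999x^2}$. We also have $1.05t^2+0.999(x-t)^2\ge0.511x^2$, and $\underline f(x)\ge\kappa e^{-0.501x^2}$ for small $\rho_0$. As $\tau e^{0.05\tau^2}\le K\rho^{-1/8}$, it follows that
$$
|g^{(n)}(x)|\le K^n\sqrt{n!}\,\rho^{-1/8}e^{-x^2/100}\,\underline f(x).
$$
In particular, $|g'-g_*|\le K\rho^{7/8}\underline f$. By (N1), (N2) and Lemma 5,
$$
\mathcal N(E)\le K\rho^{-1/4}\Big(\rho^2+\sum_{n\ge2}(K\rho)^n\log(n+1)\Big)\le K\rho^{7/4}.\tag{E2}
$$

**Step 3: Realising $\Pi$.** The function $g$ is even and log-concave, while $e^{x^2}g(x)$ is even and convex. Hence $\ell=-g_*/g$ is odd and satisfies $0\le\ell(x)\le2\min(x,\rho^{-1/4})$ for $x\ge0$.

Draw $R,R'\ge0$ independently, with densities proportional to $g$, and put $q=\alpha\ell(R)\ell(R')$. Then $q\le1$ for small $\rho_0$. Given $R,R'$, draw $\omega,\omega'$ with law $\mathsf p$, equal with probability $q$ and otherwise independent. Let $X_i=\pm R$ and $Y_j=\pm R'$, with conditionally independent signs of means $u_i(\omega)$ and $v_j(\omega')$. By Eq. (E1), this realises $\Pi$.

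The likelihood ratio of $(R,\omega)$ and $(R',\omega')$ against their product is $1-q+q1_{\omega=\omega'}/\mathsf p(\omega)$. Given $R,R'$, its expected logarithm is at most
$$
\sum_\omega(q\mathsf p+\mathsf p^2)\log(1+q/\mathsf p)\le q\big(1+\log(1+q/\rho)+K\Lambda_0\big).
$$
We have $q\le K\rho RR'$ and $\mathbb ER^2\le2$. So $\Pi$ costs at most $K\rho\Lambda_0$.

**Step 4: Assembly.** With $\delta=\rho^{3/2}$, decompose
$$
[f,f]_Z=(1-\delta)\big([f,f]_Z-[k,k]_Z\big)+\big(\delta[f,f]_Z+(1-\delta)E\big)+(1-\delta)\Pi .
$$
The first term has mass at most $2\rho^2$ and is covered by Eq. (C3). For small $\rho_0$, the second is covered by Lemma 4 and Eq. (E2). The entropy of the masses is at most $K\delta\log(1/\delta)\le K\rho$, and $3\delta\Lambda\le K\rho\Lambda_0$. Rule (R2) completes the proof. ∎

### 2. Proof of the main theorem

**Proposition 6.** *If $\gamma_2(C)\le\gamma<1$, then $\mathcal W(C)\le K_\gamma\mathcal J(C)$.*

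*Proof.* We may assume $\gamma\ge\frac12$. Fix $d_X,d_Y$, and let
$$
\Omega=\sup\big\{\mathcal W(C)/(1+\mathcal J(C)):\ \gamma_2(C)\le\gamma\big\}.
$$
This is finite by Eq. (C1). We first bound it independently of the dimensions.

Put $w=(1-\gamma)/4$, and fix $\rho\le\min(\rho_0,1)$ with $32w^{-2}\rho^{1/2}\le\frac12$. Given $C$, write $\mathcal J=\mathcal J(C)$, $\varepsilon=\rho w/2$ and $\lambda=e^{(1+\mathcal J)/\varepsilon}$. Then $J_\lambda(C)<\varepsilon$. Lemma 2 gives a matrix $L$ of rank $r$ with
$$\gamma_2(C-L)\le\rho w,\qquad \varepsilon\log(1+r)\le2(1+\mathcal J).$$

Let $D=(C-L)/w$. Since $\gamma_2(L)\le\gamma+w\le1$, we have $\chi(L)\le r$. By Eq. (A1),
$$
J_\mu(D)\le\min\big\{\rho,\ 4w^{-2}(J_\mu(C)+r/\mu)\big\}.
$$
Use the first bound for $\mu\le1+r$ and the second beyond. This gives $\mathcal J(D)\le8w^{-2}(1+\mathcal J)$.

By Eq. (C2), $\mathcal W(C)\le\mathcal W(L/(1-w))+\mathcal W(D)$. Proposition 4 bounds the first term by $K_\gamma(1+\mathcal J)$, because $(\gamma+w)/(1-w)<1$. For the second, apply Proposition 5 with $\Lambda_0=8w^{-2}(1+\mathcal J)/\rho$. The matrix $Z$ it produces satisfies
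$$\mathcal W(Z)\le\Omega\big(1+\Lambda_0+\log(1/\rho)\big)\le2\Omega\Lambda_0.$$
Altogether,
$$
\mathcal W(C)\le\big(K_\gamma+32w^{-2}\rho^{1/2}\Omega\big)(1+\mathcal J)\le(K_\gamma+\Omega/2)(1+\mathcal J).
$$
Thus $\Omega\le2K_\gamma$. This proves the claim whenever $\mathcal J$ exceeds a fixed positive constant.

If $\mathcal J=0$, then $C=0$ by Lemma 1. Suppose finally that $\mathcal J>0$ is small. Since $J_e(C)\le\mathcal J$, we can write $C=C'+C''$ with $\gamma_2(C')<2\mathcal J$ and $\chi(C'')<6\mathcal J$. Eq. (C1) gives $\mathcal W(2C'')\le24\mathcal J$, and Eq. (A1) gives $\mathcal J(2C')\le112\mathcal J$. Proposition 5, with $\rho=4\mathcal J$ and $\Lambda_0=28$, yields
$$
\mathcal W(2C')\le K\mathcal J+K\Omega\,\mathcal J^{3/2}\big(1+\log(1/\mathcal J)\big)\le K_\gamma\mathcal J .
$$
Eq. (C2) now gives the claim. ∎

*Proof of Theorem 1.* Propositions 3 and 6 give $\kappa\mathcal J\le\mathcal W\le K_\gamma\mathcal J$, and Lemma 1 gives $\mathcal J\asymp\widehat{\mathcal W}$. ∎

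## Appendix F: Comparison with the Gaussian minimisation

*Proof of Corollary 1.* Integrating $J_\lambda\le\min(1,\chi/\lambda)$ gives $\mathcal J\le2\log(1+\chi)$. Also $\chi=\inf\sum\sigma_k^2\le2\mathcal W_G$. Proposition 6 now gives the first claim.

For the second, Lemma 1 gives $\mathcal J\ge\chi(1+\log d)/(8d)$. By Proposition 3, it suffices to show that $\mathcal W_G\le K_\gamma\chi$. Let $(S_1,T_1)$ nearly attain $\chi$, put $w=(1-\gamma)/2$, and set
$$(S,T)=(1-w)(\Sigma_{XX},\Sigma_{YY})+w(S_1,T_1).$$
Each $\sigma_k$ is non-increasing in the Loewner order. Hence $\sigma_1(S,T)\le\gamma/(1-w)<1$ and $\sum\sigma_k(S,T)^2\le w^{-2}\sum\sigma_k(S_1,T_1)^2$. Substituting into Eq. (2) finishes the proof. ∎

*Proof of Proposition 2.* As in Example 1, Eq. (2) is minimised at $S=T=I_2$. Let $\pi$ be the corresponding Gaussian density on $\mathbb R^4$. Let $\mathsf E_X,\mathsf E_Y$ be the conditional expectations given $\boldsymbol X$ and $\boldsymbol Y$, acting on $L^2(\pi)$.

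Suppose $\varphi$ is bounded and $\varphi\pi$ has zero $(x_i,y_j)$-marginals for all $i,j$. Then $(1+t\varphi)\pi\in\Delta_P$ for small $|t|$. The second derivative of its mutual information at $t=0$ is
$$
\mathcal Q(\varphi)=\langle\varphi,(1-\mathsf E_X-\mathsf E_Y)\varphi\rangle .
$$
It suffices to find such a $\varphi$ with $\mathcal Q(\varphi)<0$.

Let $u=(X_1^2-1)(X_2^2-1)$ and $v=(Y_1^2-1)(Y_2^2-1)$. By Wick's formula,
$$
\langle u,v\rangle=4c_{11}^2c_{22}^2+4c_{12}^2c_{21}^2+16c_{11}c_{12}c_{21}c_{22}=-2\rho^4 .
$$
We have $(1-\mathsf E_X-\mathsf E_Y)(u-v)=\mathsf E_Xv-\mathsf E_Yu$. This has norm $O(\rho^4)$, since $u,v$ are Hermite polynomials of degree four and both canonical correlations equal $\rho$. Moreover,
$$\mathcal Q(u-v)=2\langle u,v\rangle-\|\mathsf E_Yu\|_2^2-\|\mathsf E_Xv\|_2^2\le-4\rho^4.$$

Now $(u-v)\pi=D(\nabla_x,\nabla_y)\pi$, where
$$
D(s,t)=(s+Ct)_1^2(s+Ct)_2^2-(t+Cs)_1^2(t+Cs)_2^2 .
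$$
Consider the monomials divisible by neither $s_1s_2$ nor $t_1t_2$. There are none at orders $\rho^0$ and $\rho^1$. At order $\rho^2$, each of the two products contributes $\frac12\rho^2(s_1^2+s_2^2)(t_1^2+t_2^2)$, and these cancel. Deleting all such monomials therefore changes $u-v$ by $O(\rho^3)$ in $L^2(\pi)$, and changes $\mathcal Q$ by $O(\rho^6)$.

The resulting $\varphi$ has $\mathcal Q(\varphi)<0$ for small $\rho$, and
$$
\varphi\pi=\partial_{x_1}\partial_{x_2}(F\pi)+\partial_{y_1}\partial_{y_2}(G\pi)
$$
for polynomials $F,G$. Multiply $F$ and $G$ by smooth cut-offs of increasing radius. This gives bounded functions converging to $\varphi$ in $L^2(\pi)$, so $\mathcal Q$ is eventually negative. Their source–target marginals vanish, because each such marginal integrates out one $x$-variable and one $y$-variable. ∎
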